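# Lipschitz distance and hierarchical clustering: a proof by one cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite set with a definite dissimilarity, Hazewinkel gave a lower bound for the Lipschitz distance to any classification tree, and showed that single link clustering attains it. This note proves both statements directly from the definitions. The lower bound comes from taking the first level at which a whole path lies in one block, and cancelling that level between two quotients. The case distinction of the original proof is not needed, nor are the subdominant ultrametric and the rescaling used in the shortest other argument I know. The underlying fact about paths is classical. The simplification lies in removing the intermediate steps.

*Mathematics Subject Classification:* 62H30, 54E35.

*Key words & Phrases:* Lipschitz distance, classification tree, single link clustering.

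**1. Classification trees.** Throughout, $M$ is a finite set with at least two points, and $d$ is a *definite dissimilarity* on it: a symmetric real function on $M\times M$ that is zero on the diagonal and positive elsewhere. The triangle inequality is not assumed. The notions below are those of [Hazewinkel, 1995].

A *classification tree* $T$ consists of partitions of $M$ and their *levels*,

$$\{\text{singletons}\}=\pi_0\preceq\pi_1\preceq\dots\preceq\pi_m=\{M\},\qquad 0=h_0<h_1<\dots<h_m. \tag{1.1}$$

Here $\pi\preceq\pi'$ means that each block of $\pi$ lies in a block of $\pi'$. The distance defined by $T$ is

$$d_T(x,y)=\min\{h_j : x,y \text{ lie in one block of } \pi_j\}. \tag{1.2}$$

**2. Lipschitz distance.** For definite dissimilarities $d,e$ on $M$, put

$$\operatorname{distor}(d,e)=\max_{x\ne y}\frac{d(x,y)}{e(x,y)}. \tag{2.1}$$

Their *Lipschitz distance* is

$$\delta_L(d,e)=\log\bigl(\operatorname{distor}(d,e)\operatorname{distor}(e,d)\bigr). \tag{2.2}$$

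**3. A universal lower bound.** Any sequence $P=(x_0,\dots,x_n)$ in $M$ with $x_0=x$ and $x_n=y$ is called a *path* from $x$ to $y$. Its *steps* are the pairs $(x_{i-1},x_i)$. For $x\neq y$, the step length and the step-across-separation are

$$sl(P)=\max_{1\le i\le n}d(x_{i-1},x_i),\qquad sas(x,y)=\min_{P\text{ from }x\text{ to }y}sl(P). \tag{3.1}$$

The minimum exists because $d$ takes finitely many values. Set

$$dsq(M)=\max_{x\ne y}\frac{d(x,y)}{sas(x,y)}. \tag{3.2}$$

3.3. *Theorem* [Hazewinkel, 1995, Theorem 3.4]. Every classification tree $T$ on a finite definite dissimilarity space $(M,d)$ satisfies $\delta_L(d,d_T)\ge\log dsq(M)$.

*Proof.* Let $P$ be a path from $x$ to $y\ne x$, and let $h$ be the first level at which all of $P$ lies in one block. Then $0<d_T(x,y)\le h$. At the preceding level some step $(p,q)$ of $P$ joins two different blocks, so $d_T(p,q)=h$. Hence

$$\operatorname{distor}(d,d_T)\operatorname{distor}(d_T,d)\ \ge\ \frac{d(x,y)}{h}\cdot\frac{h}{d(p,q)}\ \ge\ \frac{d(x,y)}{sl(P)}.$$

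The maximum of the right side over $x$, $y$ and $P$ is $dsq(M)$. ∎

**4. Single link clustering.** The levels of the *single link tree* are the values of $d$. Two distinct points share a block at level $t$ when they are connected in the graph of pairs at dissimilarity at most $t$, that is, when some path $P$ with $sl(P)\le t$ joins them. Write $d_{sl}$ for the distance (1.2) of this tree.

4.1. *Theorem* [Hazewinkel, 1995, Theorem 4.1]. For every finite definite dissimilarity space $(M,d)$,

$$\delta_L(d,d_{sl})=\log dsq(M)=\min_T\delta_L(d,d_T),$$

where $T$ runs over all classification trees on $M$.

*Proof.* For $x\ne y$, both $d_{sl}(x,y)$ and $sas(x,y)$ are the least $t$ such that a path with $sl(P)\le t$ joins $x$ to $y$. So they are equal, and $\operatorname{distor}(d,d_{sl})=dsq(M)$. The one-step path gives $d_{sl}(x,y)\le d(x,y)$, so $\operatorname{distor}(d_{sl},d)\le1$. Thus $\delta_L(d,d_{sl})\le\log dsq(M)$, and Theorem 3.3 gives both equalities. ∎

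The proof is now complete. The remarks compare it with earlier work.

4.2. *Remark.* The proof of Theorem 4.1 is Hazewinkel's, with its two facts about $d_{sl}$ justified. The idea of playing the ends of a path against one of its steps is also his. He works at the level where the two *ends* meet. He splits their block into its sub-blocks, finds the first point of the path outside the sub-block of $x$, and distinguishes two cases according to whether that point has also left the larger block. Letting the *whole path* choose the level makes the splitting, the first exit and the two cases unnecessary.

4.3. *Remark.* The shortest other proof I know is the multiplicative form of the argument of [Chepoi and Fichet, 2000] for $\ell_\infty$ approximation; see also [Bernstein, 2017, Lemma 5.4]. It needs the same facts about $d_{sl}$ as above. Written out from (1.1), its lower bound has four stages.

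1. The distance $d_T$ is an ultrametric: $d_T(x,z)\le\max\{d_T(x,y),d_T(y,z)\}$.
2. By induction, every ultrametric $u$ satisfies $u(x_0,x_n)\le\max_i u(x_{i-1},x_i)$.
3. Hence every ultrametric $u\le d$ satisfies $u\le sas$. This is the subdominance of single link [Jardine, Jardine, and Sibson, 1967].
4. With $a=\operatorname{distor}(d_T,d)$ and $b=\operatorname{distor}(d,d_T)$, the rescaled function $d_T/a$ is an ultrametric below $d$. Therefore $d\le b\,d_T\le ab\,sas$.

So subdominance does imply Lipschitz optimality, contrary to Remark 4.6 of [Hazewinkel, 1995].

The proof of Theorem 3.3 replaces these four stages by one choice of level and one cancellation. It introduces no class of ultrametrics, no maximality property and no auxiliary distance. The earlier argument is already short, so the saving is modest, and I claim no new principle. The existence of the step $(p,q)$ is a partition form of the classical inequality in stage 2. Every proof must yield that inequality for tree distances, since it is precisely the case $d=d_T$ of Theorem 3.3.

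4.4. *Remark.* After taking logarithms of the dissimilarities, $\delta_L$ becomes the tropical projective metric. The optimality of single link then also follows from [Ardila, 2004, Proposition 3], which identifies the subdominant with a tropical nearest point map. A spanning tree algorithm that finds an ultrametric of least distortion is due to [Farach, Kannan, and Warnow, 1995]. Comparing two pairs through the order of their tree distances, as is done here with $(x,y)$ and $(p,q)$, is the point of view of [Alon et al., 2008].

**5. Example.** Let $M=\{0,1,2\}$ with $d(x,y)=|x-y|$, and let $P=(0,1,2)$. All values of $sas$ are $1$, so $dsq(M)=2$. Single link joins all three points at level $1$, and its Lipschitz distance to $d$ is $\log 2$.

Now take the tree that joins $0$ and $2$ at level $1$, and all three points at level $2$. The ends of $P$ meet at level $1$, in a block that $P$ leaves. This is the situation that needs the second case in the original proof. The proof of Theorem 3.3 takes $h=2$ and either step of $P$, and obtains the bound $\frac22\cdot\frac21=2$ directly.
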